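\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{lemA}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\ii}{\sqrt{-1}}
\newcommand{\G}{\mathcal{G}^N}
\newcommand{\GG}{\overline{\mathcal{G}}{}^N}
\newcommand{\rh}{\widehat{\rho}_{N-j+1}}
\newcommand{\U}{\widehat{U}^N}

\title{A short proof of the limit theorem for multi-scale lead-lag estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the limit theorem of Hayashi and Koike for scale-by-scale cross-covariance estimators of two non-synchronously observed prices with H\"older continuous volatilities. A Gaussian rotation reduces the fluctuation bound to the case of independent Brownian motions, and both parts of the theorem follow from one uniform approximation. The original rate condition on the filter length and the smoothness condition on the sampling scheme are not needed. We impose the sampling assumption at all the lags that the estimator uses, as the original proof also requires. An example shows that the theorem is false if this assumption is confined to the search grid.
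\end{abstract}

\section{Introduction}

Traders in the same market work at very different speeds, so the delay with which one price follows another may change with the time scale. Such delays are hard to measure from high-frequency data, because two assets are rarely observed at the same moments.

For a single delay, Hoffmann, Rosenbaum and Yoshida \cite{HRY} proposed to maximize a shifted version of the covariance estimator of Hayashi and Yoshida \cite{HY2005}. Related work treats fractional Brownian motions \cite{Chiba}, tests for the absence of a delay \cite{Koike} and point processes \cite{SHK}. Hayashi and Koike \cite{HK2018} introduced a pair of Brownian motions with a separate delay in each dyadic frequency band. In \cite{HK} they estimated these delays by passing the contrast function of \cite{HRY} through a Daubechies filter. Their main result, \cite[Theorem 1]{HK}, says that the filtered contrast vanishes uniformly away from the true delay, and identifies its limit near that delay. The convergence rate of the estimated delay is a consequence.

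The obstacle is that the two prices need not be semimartingales in a common filtration. The proof in \cite{HK}, which is the only one known to us, freezes the volatilities on blocks and studies the resulting Gaussian quadratic forms. It uses the reduction of partitions from \cite{HY2008}, the growth of martingale moment constants from \cite{BY}, Orlicz norms, an exponential inequality for quadratic forms, and a bound for the Frobenius norm of the joint covariance matrix through the Littlewood--Paley wavelet. The filter is handled by results of Lai \cite{Lai}.

The contribution of this paper is a proof that needs none of these tools. It rests on three observations.
\begin{enumerate}
\item The dependence between the two Brownian motions is irrelevant to the fluctuation bound. A rotation replaces them by independent ones at the cost of a factor 2, and the quadratic form then becomes conditionally normal.
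\item Two overlapping intervals both lie within three times the longer one. This controls the error from freezing the volatilities. The errors before filtering are polynomially small, so one fixed moment gives uniformity in the lag.
\item If the filter is applied last, it can be replaced by the ideal band-pass filter uniformly in the lag. The two parts of the theorem then reduce to the decay and the continuity of a single Fourier transform.
\end{enumerate}
The only non-elementary inequality used is that of Burkholder, Davis and Gundy, for bounded integrands and with an unspecified constant.

Several ingredients are borrowed. From \cite{HK} we keep the freezing on blocks, the spectral formula for the mean of a block, and the use of total variation to bound the filter coefficients. Our grouping of intervals is a light substitute for the reduction in \cite{HY2008}. The rotation is the classical decoupling argument for Gaussian chaos; see \cite{AG,dlPG}. The coin-tossing interpretation of Daubechies' polynomial appears in Zeilberger \cite{Z}, and \cite{KS} traces its history. Each of these steps is proved below.

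One hypothesis needs a correction. The sampling assumption of \cite{HK} is printed for lags in the search grid, whereas the proof there applies it at every lag entering the filter. We assume it at the latter lags. Under the printed wording both parts of the theorem can fail; see Remark \ref{rmk:grid}. Our other hypotheses for this theorem are the same as in \cite{HK} or weaker.

Sections \ref{sec:setting} and \ref{sec:est} recall the model and the estimators. Section \ref{sec:theory} states the results, Section \ref{sec:concl} comments on them, and Section \ref{sec:proofs} proves them. Appendix \ref{app:filter} establishes the two properties of the filter that we use. Appendix \ref{app:example} contains the counterexample and is not part of the proof.

\section{Setting}\label{sec:setting}

Fix $T,\delta>0$ and put $\tau_N=2^{-N-1}$ and $\Lambda_k=\{\lambda:2^k\pi<|\lambda|\leq2^{k+1}\pi\}$. The increment of a process $Y$ over $I=(a,b]$ is $Y(I)=Y_b-Y_a$. This notation extends additively to finite unions of intervals, whose Lebesgue measure is denoted by $|\cdot|$. The Fourier transform is $(\mathcal{F}g)(\lambda)=\int g(t)e^{-\ii\lambda t}dt$.

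Let $R_j\in[-1,1]$ and $\theta_j\in(-\delta,\delta)$ for $j\geq1$. For each $N$, let $B=(B^1,B^2)$ be a Gaussian process whose components are standard Brownian motions with
\begin{equation}\label{cov}
E[B^1(I)B^2(J)]=\frac1{2\pi}\int_{-\infty}^\infty(\mathcal{F}1_I)(\lambda)(\mathcal{F}1_J)(-\lambda)f_N(\lambda)d\lambda
\end{equation}
for bounded intervals $I,J$, where the cross-spectral density is
\[
f_N(\lambda)=\sum_{j=1}^{N+1}R_je^{-\ii\theta_j\lambda}1_{\Lambda_{N-j+1}}(\lambda).
\]
In particular $|f_N|\leq1$, and $f_N(\lambda/\tau_N)=0$ for $|\lambda|>\pi$. The log prices are
\[
X^\nu_t=X^\nu_0+\int_0^t\sigma^\nu_sdB^\nu_s,\qquad\nu=1,2.
\]
Here $\sigma^\nu$ is c\`adl\`ag and adapted to a filtration $(\mathcal{F}^\nu_t)$ in which $B^\nu$ is a Brownian motion. The two filtrations may differ.

The price $X^\nu$ is recorded at random times $0\leq t^\nu_0<\dots<t^\nu_{n_\nu}\leq T+\delta$, which depend on $N$. The collection $\Pi$ of all these times is independent of $X=(X^1,X^2)$. We write $r_N$ for the largest gap in either of the sequences $0,t^\nu_0,\dots,t^\nu_{n_\nu},T+\delta$. From now on $I$ ranges over the intervals $(t^1_{i-1},t^1_i]$, and $J$ over the intervals $(t^2_{i-1},t^2_i]$.

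\section{Construction of the estimators}\label{sec:est}

For a lag $\theta$, let $\mathcal{P}(\theta)$ be the set of pairs $(I,J)$ with $I\cap(J-\theta)\neq\emptyset$. The \emph{anchor} of such a pair is $I$ if $\theta\geq0$, and $J$ if $\theta<0$. The contrast function of \cite{HRY} is
\[
\U(\theta)=\sum_{(I,J)\in\mathcal{P}(\theta):\ \text{anchor}\subset[0,T]}X^1(I)X^2(J).
\]

Daubechies' wavelet and scaling filters of even length $L$ have the power transfer functions
\begin{equation}\label{daub}
H_L(\lambda)=2\sin^L(\lambda/2)\sum_{q=0}^{L/2-1}\binom{L/2-1+q}{q}\cos^{2q}(\lambda/2),\qquad G_L(\lambda)=H_L(\lambda-\pi).
\end{equation}
With $L_j=(2^j-1)(L-1)+1$, the autocorrelation wavelet $\Psi_j$ of \cite{NvSK} is the real sequence determined by
\[
H_{j,L}(\lambda):=H_L(2^{j-1}\lambda)\prod_{i=0}^{j-2}G_L(2^i\lambda)=\sum_{|l|<L_j}\Psi_j(l)e^{-\ii l\lambda}.
\]
The level $j$ cross-covariance estimator of \cite{HK} is
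\[
\rh(\theta)=\sum_{|l|<L_j}\Psi_j(l)\U(\theta-l\tau_N).
\]
Given a positive integer $\Gamma_N$, the estimator $\widehat{\theta}_j$ is a maximizer of $|\rh|$ on the search grid $\G=\{l\tau_N:l\in\mathbb{Z},\ |l|\leq\Gamma_N\}$. To compute it, one evaluates $\U$ on
\[
\GG=\{l\tau_N:l\in\mathbb{Z},\ |l|<\Gamma_N+L_j\}.
\]

\section{Asymptotic theory}\label{sec:theory}

The level $j\geq1$ is fixed, $L$ depends on $N$, and limits are taken as $N\to\infty$.

\begin{assumption}\label{ass:vol}
For some $\gamma\in(0,1]$, the paths of $\sigma^1$ and $\sigma^2$ are almost surely $\gamma$-H\"older continuous on $[0,T+\delta]$.
\end{assumption}

\begin{assumption}\label{ass:samp}
(i) For each $\xi\in(0,1)$ we have $r_N=O_p(\tau_N^\xi)$.

(ii) For some $\alpha>1$, $\beta\in(0,1)$, $Q>1$ and some real-valued $D\in L^2(-\pi,\pi)$,
\[
\max_{\theta\in\GG}\ \tau_m\sum_{k=0}^{\lceil T/\tau_m\rceil-1}\int_{-\pi}^\pi E\left[|D^N_k(\lambda,\theta)-D(\lambda)|^Q\right]d\lambda=O(\tau_N^\alpha).
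\]
Here $m=\lceil\beta N\rceil$,
\[
D^N_k(\lambda,\theta)=\frac{e^{-\ii\lambda\theta/\tau_N}}{2\pi\tau_m\tau_N}\sum_{(I,J)\in\mathcal{P}_k(\theta)}(\mathcal{F}1_I)(\lambda/\tau_N)(\mathcal{F}1_J)(-\lambda/\tau_N),
\]
and $\mathcal{P}_k(\theta)$ consists of the pairs in $\mathcal{P}(\theta)$ whose anchor has its left endpoint in $[k\tau_m,(k+1)\tau_m)$.
\end{assumption}

The function $D^N_k$ is that of \cite{HK}, with the shift of an interval written as a phase factor. A bound on the maximum over $\theta$ is equivalent to a bound along every sequence of lags, which is the formulation used there.

With $\theta^\pm=\max(\pm\theta,0)$, put
\[
\Sigma_T(\theta)=\int_0^T\sigma^1_{s+\theta^-}\sigma^2_{s+\theta^+}ds,\qquad
\kappa_j(b)=2^j\int_{\Lambda_{-j}}D(\lambda)\cos(b\lambda)d\lambda.
\]
Parts (a) and (b) of the next result are the conclusions of \cite[Theorem 1]{HK}.

\begin{theorem}\label{thm:main}
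Under Assumptions \ref{ass:vol} and \ref{ass:samp}, if $L\to\infty$ and $(\Gamma_N+L_j)\tau_N<\delta$ for all $N$, then
\begin{equation}\label{main}
\max_{\theta\in\G}\left|\rh(\theta)-R_j\Sigma_T(\theta)\,\kappa_j\!\left(\frac{\theta-\theta_j}{\tau_N}\right)\right|\to^p0.
\end{equation}
In particular:
\begin{enumerate}
\item[\upshape(a)] for any positive numbers $v_N$ with $v_N/\tau_N\to\infty$,
\[
\max_{\theta\in\G:|\theta-\theta_j|\geq v_N}|\rh(\theta)|\to^p0;
\]
\item[\upshape(b)] for any $\vartheta_N\in\G$ with $(\vartheta_N-\theta_j)/\tau_N\to b\in\mathbb{R}$,
\[
\rh(\vartheta_N)\to^p2^j\Sigma_T(\theta_j)R_j\int_{\Lambda_{-j}}D(\lambda)\cos(b\lambda)d\lambda.
\]
\end{enumerate}
\end{theorem}

The rate in \cite[Theorem 2]{HK} follows. We spell out the requirement, tacit there, that the search grid reaches the true delay.

\begin{theorem}\label{thm:rate}
In addition to the hypotheses of Theorem \ref{thm:main}, let $D>0$ a.e., $R_j\neq0$, $\Sigma_T(\theta_j)\neq0$ a.s., and $|\theta_j|\leq\Gamma_N\tau_N$ for large $N$. Then $(\widehat{\theta}_j-\theta_j)/v_N\to^p0$ for any positive numbers $v_N$ with $v_N/\tau_N\to\infty$.
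\end{theorem}

\begin{rmk}
Theorem 1 of \cite{HK} further assumes that $(L\tau_N)^\gamma\log L\to0$, and that $D$ is a.e.\ positive and absolutely continuous with $D,D'\in L^\infty$. Theorem \ref{thm:main} needs none of this.
\end{rmk}

\begin{rmk}\label{rmk:grid}
In \cite{HK}, Assumption \ref{ass:samp}(ii) is printed with $\G$ in place of $\GG$. However, the bound for the term $\mathbf{IV}_N$ in the proof of Lemma 6 there uses it at all the lags $\theta-l\tau_N$ with $\theta\in\G$ and $|l|<L_j$, that is, on $\GG$. Appendix \ref{app:example} shows that (a) and (b) can both fail under the printed version. The distinction does not affect the equidistant and Lo--MacKinlay schemes of \cite{HK}, which are verified there for a general grid. If the condition is known only on $\G$ and $\Gamma_N>L_j$, then Theorem \ref{thm:main} applies with $\Gamma_N-L_j$ in place of $\Gamma_N$.
\end{rmk}

\section{Conclusion}\label{sec:concl}

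The limit theorem splits into a probabilistic statement about the unfiltered contrast and a deterministic statement about the filter. The first involves no wavelets, and the cross-spectral density enters it only through a mean. The second uses only that the transfer functions converge boundedly and have bounded total variation, uniformly in $L$. Treating the two separately also removes the link between the filter length and the H\"older exponent of the volatilities.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}

Write $\tau=\tau_N$ and $h=\tau_m$, so that $h$ is of exact order $\tau^\beta$. We make two routine reductions for the proof of \eqref{main}.

First, we may take $\Pi$ independent of $(X,B,\sigma^1,\sigma^2)$. Indeed, let $\Pi',\Pi''$ be copies of $\Pi$, independent of each other and of everything else. If \eqref{main} holds for these two schemes, their estimators differ by $o_p(1)$ uniformly on $\G$. The same then holds for $\Pi$ and $\Pi'$, because $(X,\Pi,\Pi')$ and $(X,\Pi'',\Pi')$ have the same law. This gives \eqref{main} for $\Pi$.

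Second, we may assume that $\gamma<1/2$ and that, for a constant $M$,
\begin{equation}\label{bounded}
|\sigma^\nu_t|\leq M,\qquad|\sigma^\nu_t-\sigma^\nu_s|\leq M|t-s|^\gamma\qquad(s,t\geq0).
\end{equation}
To see this, replace $\gamma$ by $\gamma/3$. The H\"older norm of $\sigma^\nu$ on $[0,t]$ is then continuous in $t\leq T+\delta$ and adapted. Stop $\sigma^\nu$ when this norm reaches $M$, or at $T+\delta$ at the latest, and replace it by zero if $|\sigma^\nu_0|>M$. The probability that this changes anything on $[0,T+\delta]$ tends to zero as $M\to\infty$, uniformly in $N$.

Below, $\|\cdot\|_p$ is the $L^p(P)$ norm. Constants implicit in $\lesssim$ may depend on $p$, $M$ and the fixed parameters, but not on $N$, $L$, $\theta$ or the realized sampling times.

\begin{lemma}\label{lem:block}
Assume \eqref{bounded} and let the sampling times be deterministic. Let $s,t\geq0$ and $w>0$, and let $\mathcal{E}\subset\mathcal{P}(\theta)$ be any set of pairs with $I\subset[s,s+w]$ and $J\subset[t,t+w]$. Put $S(Y,Z)=\sum_{(I,J)\in\mathcal{E}}Y(I)Z(J)$. For each $p\geq2$, uniformly in $s,t,w$ and $\mathcal{E}$,
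\begin{align}
\|S(X^1,X^2)\|_p&\lesssim w,\label{size}\\
\|S(X^1,X^2)-\sigma^1_s\sigma^2_tS(B^1,B^2)\|_p&\lesssim w^{1+\gamma},\label{freeze}\\
\|S(B^1,B^2)-E[S(B^1,B^2)]\|_p&\lesssim\sqrt{r_Nw}.\label{fluct}
\end{align}
\end{lemma}

\begin{proof}
Sums over $I$ or $J$ run over the intervals occurring in $\mathcal{E}$. Let $Y^\nu=\int_0^\cdot y^\nu dB^\nu$, where $y^\nu$ is $(\mathcal{F}^\nu_t)$-predictable and bounded by a constant $a_\nu$. The Burkholder--Davis--Gundy inequality \cite[Chapter IV, \S4]{RY} gives $\|Y^\nu(A)\|_{2p}\lesssim a_\nu|A|^{1/2}$ for every deterministic finite union of intervals $A$.

Let $A_J$ be the union of those $I$ with $(I,J)\in\mathcal{E}$ and $|I|\leq|J|$. Each of them meets $J-\theta$, so $|A_J|\leq3|J|$. Hence the pairs with $|I|\leq|J|$ contribute to $S(Y^1,Y^2)$ a term of norm
\[
\Big\|\sum_JY^1(A_J)Y^2(J)\Big\|_p\leq\sum_J\|Y^1(A_J)\|_{2p}\|Y^2(J)\|_{2p}\lesssim a_1a_2\sum_J|J|\leq a_1a_2w.
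\]
Grouping the other pairs by $I$ in the same way, we get $\|S(Y^1,Y^2)\|_p\lesssim a_1a_2w$. The choice $y^\nu=\sigma^\nu$ gives \eqref{size}. The difference in \eqref{freeze} is the sum of the two forms $S(Y^1,Y^2)$ with $(y^1,y^2)$ equal to
\[
\big((\sigma^1-\sigma^1_s)1_{(s,s+w]},\ \sigma^2\big)\qquad\text{and}\qquad\big(\sigma^1_s1_{(s,s+w]},\ (\sigma^2-\sigma^2_t)1_{(t,t+w]}\big).
\]
For both we can take $a_1a_2=M^2w^\gamma$, which proves \eqref{freeze}.

For \eqref{fluct}, let $W$ be an independent copy of the bivariate process $B$. Since $B$ is centered Gaussian, $V_\pm=(B\pm W)/\sqrt2$ are again two independent copies of $B$. By bilinearity,
\[
S(B^1,B^2)-S(W^1,W^2)=S(V_+^1,V_-^2)+S(V_-^1,V_+^2).
\]
Each term on the right has the law of $S(B^1,W^2)$. Taking the conditional expectation of the left side given $B$ and using Jensen's inequality, we obtain
\[
\|S(B^1,B^2)-E[S(B^1,B^2)]\|_p\leq2\|S(B^1,W^2)\|_p.
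\]
Now $S(B^1,W^2)=\sum_IB^1(I)W^2(C_I)$, where $C_I$ is the union of the $J$ paired with $I$, so that $|C_I|\leq3r_N$. Given $W$, this sum is centered normal with variance $\sum_I|I|\,|W^2(C_I)|^2$. If $\mu_p$ denotes the $L^p$ norm of a standard normal variable, then
\[
\|S(B^1,W^2)\|_p^2=\mu_p^2\Big\|\sum_I|I|\,|W^2(C_I)|^2\Big\|_{p/2}\leq\mu_p^4\sum_I|I||C_I|\leq3\mu_p^4r_Nw.\qedhere
\]
\end{proof}

Summing over blocks yields an approximation of the unfiltered contrast in terms of
\[
u(\theta)=\int_{-\pi}^\pi D(\lambda)e^{\ii\lambda\theta/\tau}f_N(\lambda/\tau)d\lambda.
\]

\begin{lemma}\label{lem:U}
Under the hypotheses of Theorem \ref{thm:main} and the two reductions above, there is $\varepsilon>0$ such that
\[
\max_{\theta\in\GG}|\U(\theta)-\Sigma_T(\theta)u(\theta)|=O_p(\tau^\varepsilon).
\]
\end{lemma}

\begin{proof}
Put $\varepsilon=\min\{\beta\gamma/2,(1-\beta)/8,(\alpha-1)/Q\}$, $p=1/\varepsilon$ and $n=\lfloor T/h\rfloor-1$. By Assumption \ref{ass:samp}(i), we have $r_N\leq\tau^{(1+\beta)/2}\leq h$ with probability tending to one. We first work conditionally on sampling times with this property.

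The anchors in $\mathcal{P}_k(\theta)$ lie in $[kh,(k+2)h]$. So the pairs counted in $\U(\theta)$ split into the sets $\mathcal{E}_k=\mathcal{P}_k(\theta)$, $0\leq k<n$, and a remainder $\mathcal{E}_n$ whose anchors lie in $[nh,T]\subset[nh,(n+2)h]$. For $(I,J)\in\mathcal{E}_k$, the intervals $I-\theta^-$ and $J-\theta^+$ meet and one of them is the anchor, so both lie in $[(k-1)h,(k+3)h]$. Thus Lemma \ref{lem:block} applies to $\mathcal{E}_k$ with
\[
w=4h,\qquad s=((k-1)h+\theta^-)^+,\qquad t=((k-1)h+\theta^+)^+.
\]
Let $c_k(\theta)=\sigma^1_s\sigma^2_t$ for these $s$ and $t$. Define $u_k(\theta)$ like $u(\theta)$, with $D^N_k(\lambda,\theta)$ in place of $D(\lambda)$. For $k<n$, the substitution $\lambda\mapsto\lambda/\tau$ in \eqref{cov} shows that $E[S(B^1,B^2)]=hu_k(\theta)$. Using \eqref{freeze} and \eqref{fluct} for $k<n$, and \eqref{size} for $k=n$, we get
\[
\Big\|\U(\theta)-h\sum_{k<n}c_k(\theta)u_k(\theta)\Big\|_p\lesssim h^\gamma+\sqrt{r_N/h}+h\lesssim\tau^{2\varepsilon}.
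\]
The set $\GG$ has $O(\tau^{-1})$ points. Hence the maximum of this error over $\GG$ has conditional $L^p$ norm $\lesssim\tau^{-1/p}\tau^{2\varepsilon}=\tau^\varepsilon$, and it is $O_p(\tau^\varepsilon)$ unconditionally.

Next, $h\sum_{k<n}c_k(\theta)$ is a Riemann sum for $\Sigma_T(\theta)$, with error $\lesssim h^\gamma$ by \eqref{bounded}. Since $c_k$, $u$ and $f_N$ are bounded,
\[
\Big|h\sum_{k<n}c_k(\theta)u_k(\theta)-\Sigma_T(\theta)u(\theta)\Big|\lesssim h^\gamma+\Delta(\theta),\qquad
\Delta(\theta):=h\sum_{k<n}\int_{-\pi}^\pi|D^N_k(\lambda,\theta)-D(\lambda)|d\lambda.
\]
Jensen's inequality and Assumption \ref{ass:samp}(ii) give $\sum_{\theta\in\GG}E[\Delta(\theta)^Q]\lesssim\tau^{\alpha-1}$. Therefore $\max_{\theta\in\GG}\Delta(\theta)=O_p(\tau^\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:filter} gives $|\Psi_j(l)|\lesssim1/(1+|l|)$. As $L_j<\delta/\tau$, we have $\sum_l|\Psi_j(l)|\lesssim\log(1/\tau)$. So by Lemma \ref{lem:U}, uniformly in $\theta\in\G$,
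\[
\rh(\theta)=\sum_{|l|<L_j}\Psi_j(l)\Sigma_T(\theta-l\tau)u(\theta-l\tau)+o_p(1).
\]
The function $\Sigma_T$ is bounded and $\gamma$-H\"older by \eqref{bounded}, and $\sum_{l\in\mathbb{Z}}|u(l\tau)|^2\leq2\pi\int_{-\pi}^\pi D^2$ by Bessel's inequality. By the Cauchy--Schwarz inequality, replacing $\Sigma_T(\theta-l\tau)$ with $\Sigma_T(\theta)$ therefore costs at most a constant times
\[
\tau^\gamma\sum_{l\neq0}|l|^{\gamma-1}|u(\theta-l\tau)|\lesssim\tau^\gamma\Big(\sum_{l\geq1}l^{2\gamma-2}\Big)^{1/2}\lesssim\tau^\gamma,
\]
where we used $\gamma<1/2$. Summing over $l$, we find that uniformly in $\theta\in\G$,
\[
\rh(\theta)=\Sigma_T(\theta)\int_{-\pi}^\pi H_{j,L}(\lambda)D(\lambda)e^{\ii\lambda\theta/\tau}f_N(\lambda/\tau)d\lambda+o_p(1).
\]
Replacing $H_{j,L}$ with $2^j1_{\Lambda_{-j}}$ changes the integral by at most $\int_{-\pi}^\pi|H_{j,L}-2^j1_{\Lambda_{-j}}||D|$. This bound does not depend on $\theta$, and it tends to zero by Lemma \ref{lem:filter} and dominated convergence. On $\Lambda_{-j}$ we have $f_N(\lambda/\tau)=R_je^{-\ii\lambda\theta_j/\tau}$ once $N\geq j$. Taking real parts gives \eqref{main}.

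Finally, Assumption \ref{ass:vol} makes $\Sigma_T$ almost surely continuous, hence bounded, on $[-\delta,\delta]$. Part (a) follows from \eqref{main} because $\kappa_j(b)\to0$ as $|b|\to\infty$, by the Riemann--Lebesgue lemma. Part (b) follows because $\kappa_j$ is continuous.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

For large $N$ there is $\vartheta_N\in\G$ with $|\vartheta_N-\theta_j|\leq\tau_N/2$. Since $D>0$ a.e.\ and $\Lambda_{-j}\subset[-\pi,\pi]$, we have $\kappa_j(b)\geq\kappa_j(1/2)>0$ for $|b|\leq1/2$. Hence \eqref{main} yields
\[
|\rh(\widehat{\theta}_j)|\geq|\rh(\vartheta_N)|\geq|R_j\Sigma_T(\theta_j)|\kappa_j(1/2)-o_p(1),
\]
and the first term on the right is almost surely positive. For any $\eta>0$, part (a) shows that the maximum of $|\rh|$ over the grid points with $|\theta-\theta_j|\geq\eta v_N$ is $o_p(1)$. Thus $P(|\widehat{\theta}_j-\theta_j|\geq\eta v_N)\to0$.\qed

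\appendix

\section{Appendix: Two properties of Daubechies' wavelet filter}\label{app:filter}

The limit below is due to Lai \cite{Lai}, and the decay of the coefficients to \cite{HK}. Both can be read off from a coin-tossing formula.

\begin{lemA}\label{lem:filter}
We have $0\leq H_{j,L}\leq2^j$, and $H_{j,L}\to2^j1_{\Lambda_{-j}}$ a.e.\ on $[-\pi,\pi]$ as $L\to\infty$. Moreover, $|\Psi_j(l)|\leq4^j/(1+|l|)$ for all $l$ and $L$.
\end{lemA}

\begin{proof}
Toss a coin that shows heads with probability $\sin^2(\lambda/2)$. The $q$-th term of $H_L(\lambda)/2$ in \eqref{daub} is the probability that head number $L/2$ occurs at toss $L/2+q$. Hence
\[
H_L(\lambda)=2P(\text{heads form a majority in $L-1$ tosses}).
\]
So the even, $2\pi$-periodic functions $H_L$ and $G_L$ take values in $[0,2]$ and are monotone on $[0,\pi]$. By the law of large numbers, $H_L(\lambda)\to2\cdot1_{\{\cos\lambda<0\}}$ and $G_L(\lambda)\to2\cdot1_{\{\cos\lambda>0\}}$ whenever $\cos\lambda\neq0$. On $[-\pi,\pi]$, the conditions $\cos(2^i\lambda)>0$ for $0\leq i\leq j-2$ and $\cos(2^{j-1}\lambda)<0$ describe $\Lambda_{-j}$ up to endpoints. This proves the first two claims.

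By monotonicity, the factor of $H_{j,L}$ with argument $2^i\lambda$ has total variation at most $4\cdot2^i$ on $[-\pi,\pi]$. The product rule gives $\int_{-\pi}^\pi|H_{j,L}'|\leq2^{j-1}\sum_{i<j}4\cdot2^i\leq2\cdot4^j$. Integrating by parts in $\Psi_j(l)=\frac1{2\pi}\int_{-\pi}^\pi H_{j,L}(\lambda)e^{\ii l\lambda}d\lambda$, we get $|\Psi_j(l)|\leq4^j/(\pi|l|)$ for $l\neq0$. Also $|\Psi_j(0)|\leq2^j$.
\end{proof}

\section{Appendix: The range of lags in the sampling assumption}\label{app:example}

This appendix justifies Remark \ref{rmk:grid}. Take $T=\delta=1$, $j=1$, $\Gamma_N=1$, $L=2N$ and $\sigma^1=\sigma^2\equiv1$. Let $R_1=0$, and let $R_i=1$ and $\theta_i=0$ for $i\geq2$. Then $f_N(\lambda/\tau)$ is the indicator of $\pi\tau<|\lambda|\leq\pi/2$, where $\tau=\tau_N$, whatever the value of $\theta_1$. Part (a) with $\theta_1=1/2$ and part (b) with $\theta_1=0$ would each give $\widehat{\rho}_N(0)\to^p0$.

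Observe $X^1$ at the times $k\tau$ with $k\not\equiv2$, and $X^2$ at those with $k\not\equiv6$. All congruences are modulo 8. Cut the rectangles $I\times(J-l\tau)$, $(I,J)\in\mathcal{P}(l\tau)$, into squares of side $\tau$. Say that a square has offset $d$ if its second side is its first side shifted by $d\tau$. For $l\not\equiv3,4,5$, each period contains eight squares of offset $0$ and two of each offset $\pm1$. For $l\equiv3$ there is in addition one square of offset $2$, and for $l\equiv5$ one of offset $-2$. For $l\equiv4$, one square of each offset $\pm1$ is lost.

Put $D_0(\lambda)=(1-\cos\lambda)/(\pi\lambda^2)$ and $D(\lambda)=D_0(\lambda)(1+\frac12\cos\lambda)$. The count shows that $D^N_k(\lambda,\theta)=D(\lambda)+O(\tau/\tau_m)$ uniformly for $\theta\in\G=\{0,\pm\tau\}$. The function $D$ is smooth and positive. So all the hypotheses printed in \cite[Theorem 1]{HK} hold, with $\beta=1/2$, $Q=4$ and $\alpha=2$.

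Let $a(l)=\int_{-\pi/2}^{\pi/2}D_0(\lambda)\cos(l\lambda)d\lambda$. By \eqref{cov}, a square of offset $d$ contributes $\tau a(l+d)+O(\tau^2)$ to $E[\U(l\tau)]$. Thus, uniformly in $|l|<L$,
\[
E[\U(l\tau)]=\int_{-\pi/2}^{\pi/2}D(\lambda)\cos(l\lambda)d\lambda+\frac{z(l)}8+O(\tau).
\]
Here $z(n\mp1)=a(n\pm1)$ and $z(n)=-a(n-1)-a(n+1)$ for $n\equiv4$, and $z$ vanishes elsewhere. By \eqref{fluct}, the standard deviation of $\U(l\tau)$ is $O(\sqrt\tau)$.

Now multiply by $\Psi_1(l)=\Psi_1(-l)$, sum over $l$ and use Lemma \ref{lem:filter}. The fluctuations and the $O(\tau)$ terms vanish in the limit. The integrals contribute $\int_{-\pi/2}^{\pi/2}DH_L\to0$. For $l\neq0$ we have $\Psi_1(l)\to\psi(l):=-2\sin(l\pi/2)/(\pi l)$, which is zero for even $l$. Since $z$ is square summable, dominated convergence gives
\[
\widehat{\rho}_N(0)\to^p\frac18\sum_{n\equiv4}\{\psi(n-1)a(n+1)+\psi(n+1)a(n-1)\}.
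\]
For odd $l$, integration by parts yields
\[
\frac{l\,a(l)}2=D_0(\pi/2)\sin(l\pi/2)-\int_0^{\pi/2}D_0'(\lambda)\sin(l\lambda)d\lambda.
\]
The first term dominates, because $D_0$ decreases on $[0,\pi/2]$ and $D_0(0)=1/(2\pi)<8/\pi^3=2D_0(\pi/2)$. So $a(l)$ and $\psi(l)$ have opposite signs. For $n\equiv4$, the numbers $\psi(n-1)$ and $\psi(n+1)$ also have opposite signs. Every term of the last series is therefore positive, and both (a) and (b) fail.

{\small
\begin{thebibliography}{99}

\bibitem{AG} Arcones, M. A. and Gin\'e, E. (1993). On decoupling, series expansions, and tail behavior of chaos processes. \emph{J. Theoret. Probab.} \textbf{6}, 101--122.

\bibitem{BY} Barlow, M. T. and Yor, M. (1982). Semi-martingale inequalities via the Garsia--Rodemich--Rumsey lemma, and applications to local times. \emph{J. Funct. Anal.} \textbf{49}, 198--229.

\bibitem{Chiba} Chiba, K. (2017). Estimation of the lead-lag parameter between two stochastic processes driven by fractional Brownian motions. arXiv:1705.10466.

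\bibitem{dlPG} de la Pe\~na, V. H. and Gin\'e, E. (1999). \emph{Decoupling: From Dependence to Independence}. Springer.

\bibitem{HK} Hayashi, T. and Koike, Y. (2017). Multi-scale analysis of lead-lag relationships in high-frequency financial markets. arXiv:1708.03992. We refer to the revised version whose Theorem 1 assumes $(L\tau_N)^\gamma\log L\to0$.

\bibitem{HK2018} Hayashi, T. and Koike, Y. (2018). Wavelet-based methods for high-frequency lead-lag analysis. \emph{SIAM J. Financial Math.} \textbf{9}, 1208--1248.

\bibitem{HY2005} Hayashi, T. and Yoshida, N. (2005). On covariance estimation of non-synchronously observed diffusion processes. \emph{Bernoulli} \textbf{11}, 359--379.

\bibitem{HY2008} Hayashi, T. and Yoshida, N. (2008). Asymptotic normality of a covariance estimator for nonsynchronously observed diffusion processes. \emph{Ann. Inst. Statist. Math.} \textbf{60}, 367--406.

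\bibitem{HRY} Hoffmann, M., Rosenbaum, M. and Yoshida, N. (2013). Estimation of the lead-lag parameter from non-synchronous data. \emph{Bernoulli} \textbf{19}, 426--461.

\bibitem{Koike} Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. \emph{Ann. Statist.} \textbf{47}, 1663--1687.

\bibitem{KS} Koornwinder, T. H. and Schlosser, M. J. (2007). On an identity by Chaundy and Bullard. I. arXiv:0712.2125.

\bibitem{Lai} Lai, M.-J. (1995). On the digital filter associated with Daubechies' wavelets. \emph{IEEE Trans. Signal Process.} \textbf{43}, 2203--2205.

\bibitem{NvSK} Nason, G. P., von Sachs, R. and Kroisandt, G. (2000). Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum. \emph{J. R. Stat. Soc. Ser. B} \textbf{62}, 271--292.

\bibitem{RY} Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd edn. Springer.

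\bibitem{SHK} Shiotani, T., Hayashi, T. and Koike, Y. (2026). On lead-lag estimation of non-synchronously observed point processes. arXiv:2601.01871.

\bibitem{Z} Zeilberger, D. (1993). On an identity of Daubechies. \emph{Amer. Math. Monthly} \textbf{100}, 487.

\end{thebibliography}
}

\end{document}
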